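# Noisy Quantum Trees of Arbitrary Shape: What Replaces the Branching Number?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A qubit enters the root of an infinite, locally finite tree. Each vertex encodes the qubit it receives into one qubit per child, and each edge applies the same single-qubit channel. We ask which trees can carry entanglement to infinite depth when the encoders may be chosen freely. Suppose first that the noise shrinks the Bloch ball by a factor $\eta<1$. We prove that entanglement can then survive only if the tree contains an infinite binary tree whose edges are stretched into paths of length less than $8/(1-\eta)$. Conversely, any bounded stretch suffices when the noise is weak enough. Hence, unlike in classical broadcasting, there are trees of arbitrarily large branching number whose entanglement threshold is zero. We find the largest tolerable stretch exactly for amplitude damping, and up to a universal factor for every sufficiently weak noise channel with $\eta<1$. The channels with $\eta=1$ are dephasing channels up to unitaries. For partial dephasing, we prove that entanglement can survive exactly when the effective resistance that governs classical broadcasting is finite, including in the critical case.

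## I. Introduction

Whether information survives in a noisy network depends on both the noise and the geometry. For a classical bit on a tree, this dependence is known exactly. Place a bit at the root of an infinite tree $\mathcal T$, copy it to the children of every vertex, and flip it on each edge with probability $q<1/2$. Evans, Kenyon, Peres and Schulman [1] proved that the deep levels stay correlated with the root if $(1-2q)^2\operatorname{br}(\mathcal T)>1$, and do not if this product is below 1. Here

$$\operatorname{br}(\mathcal T)=\sup\Big\{x:\ \inf_\Pi\sum_{v\in\Pi}x^{-|v|}>0\Big\}$$

is the branching number [2], $|v|$ is the depth of $v$, and $\Pi$ ranges over the vertex sets that separate the root from infinity. Pemantle and Peres settled the critical case [3]. In particular, a bit survives weak noise on every tree with $\operatorname{br}(\mathcal T)>1$, however irregular.

Yadavalli and Marvian [4] introduced a quantum version, in which copying is replaced by an encoder and no error correction takes place inside the tree. They showed that entanglement with a reference qubit can reach infinite depth on regular trees. This holds even on the binary tree, with a Hadamard gate and a CNOT at each vertex (their *Bell tree*).

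In this paper we ask the quantum form of the question answered in [1]: *on which trees can entanglement survive, if the encoders may be chosen freely?*

For most noise, the answer involves a different invariant. Define the **stretch** $\ell(\mathcal T)$ as the least $L$ such that $\mathcal T$ contains a copy of the infinite binary tree with every edge replaced by a path of at most $L$ edges. Set $\ell(\mathcal T)=\infty$ if there is no such $L$. For the noise model of [4], namely independent $X$ and $Z$ errors of probability $0<q\le1/2$, our results say the following:

- If $q\ge 4/\ell(\mathcal T)$, then entanglement is lost, whatever the encoders.
- If $q\le c/(2\ell(\mathcal T))$, where $c>0$ is an absolute constant, then entanglement reaches infinite depth from some vertex.

As an example, give every vertex $b$ children, except that vertices at levels $2^k,\dots,2^k+k-1$ have one child, for $k=1,2,\dots$. This tree has the classical threshold of the full $b$-ary tree, but its stretch is infinite. Now graft a fresh copy of the whole tree onto every vertex that has only one child. Every ray of the original tree then branches at every step, and the grafts offer additional quantum routes. Yet the stretch is still infinite, so the entanglement threshold is still zero.

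Pure dephasing is the one exception among noisy qubit channels. There the branching number does determine the entanglement threshold.

### Comparison with earlier work

The bounds of [4] concern Clifford encoders, apart from a percolation bound for depolarizing noise. Later studies [5–7] map the phase diagrams of particular families of encoders on regular trees. To our knowledge, the trees that can carry entanglement have not been characterized before.

Masajada, Philip and Streltsov [8] show that entanglement decays along a single noisy qubit path, even with classical communication. Trinh *et al.* [9] determine when it vanishes at a finite length. These results do not cover paths with quantum side branches, as in the grafted example. Percolation cannot fill the gap either: it sees only the branching number, and it does not apply to extremal channels such as amplitude damping.

We instead assign to every channel a number $\theta\in[0,1]$ that accumulates along a path, much as resistance does. Its definition has the form of an uncertainty relation for joint measurements [10]. The condition $\theta=1$ is a state-dependent relative of the *complete observable shadowing* of Zhu and Wang [11]; see also [12]. Its tensorization follows the usual method for less-noisy orders [13], and uses a duality between receiver and environment similar to that of [14]. The main new ingredient is a series law, Lemma 2, which holds for every qubit channel that shrinks the Bloch ball.

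### Overview of Results

- In Sec. III we bound the stretch of any tree on which entanglement survives, for every qubit channel with $\eta<1$ (Proposition 1).
- In Sec. IV we show that bounded stretch suffices for weak noise (Proposition 2). We also show that the bound of Sec. III is exact for amplitude damping, and optimal up to a constant factor for weak noise (Proposition 3).
- In Sec. V we give a necessary and sufficient condition under dephasing (Proposition 4).

## II. The setup: Trees, encoders and noise

Let $\mathcal T$ be an infinite rooted tree in which every vertex has finitely many children, possibly none. The degrees need not be bounded. Formally, $\ell(\mathcal T)\le L$ means that there is an *$L$-skeleton*. This is a nonempty vertex set $\mathcal S$ such that every $v\in\mathcal S$ has two descendants in $\mathcal S$, reached through different children, each at distance at most $L$ from $v$.

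The encoder $\mathcal V_v$ is an arbitrary channel from one qubit to one qubit per child, and may depend on $v$. A childless vertex discards its qubit. Every edge applies the qubit channel $\mathcal N$. Let $\mathcal E_T$ be the resulting channel from the root to level $T$, and let $\omega_T=(\mathrm{id}\otimes\mathcal E_T)(\Phi)$, where $\Phi$ is a Bell state. Define

$$d_T=\min_{\omega\ \text{separable}}\tfrac12\|\omega_T-\omega\|_1,\qquad F_T=\max_{\mathcal R}\ \operatorname{Tr}\big[\Phi\,(\mathrm{id}\otimes\mathcal R)(\omega_T)\big],$$

where $\mathcal R$ ranges over all decoders. Both quantities are nonincreasing in $T$, and $d_T\ge F_T-1/2$.

We say that $\mathcal T$ **transmits entanglement** if $\lim F_T>1/2$ for some choice of encoders. We say that it **breaks entanglement** if $d_T\to0$ for every choice.

Two parameters of the noise will appear:

$$\eta=\max_{\rho\ne\rho'}\frac{\|\mathcal N(\rho)-\mathcal N(\rho')\|_1}{\|\rho-\rho'\|_1},\qquad p=1-\big\|(\mathrm{id}\otimes\mathcal N)(\Phi)\big\|_\infty .$$

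Thus $\eta$ is the largest singular value of the Bloch matrix, and $p$ vanishes only for unitaries. Independent $X$ and $Z$ errors have $\eta=1-2q$ and $p\le2q$. If $\eta=1$, then two orthogonal pure states have orthogonal pure images, so $\mathcal N$ is a dephasing channel up to unitaries on its input and output.

Below, all systems are finite-dimensional, identity factors are omitted, and $\mathcal A^*$ denotes the Heisenberg adjoint of a channel $\mathcal A$.

## III. Loss of entanglement on trees of large stretch

The results of Secs. III A and III B are proved in Secs. III C–F.

### A. The bound on the stretch

**Proposition 1.** *Let $\mathcal N$ be a qubit channel with $\eta<1$. Then $\mathcal T$ breaks entanglement whenever*

$$(1+p)^{\ell(\mathcal T)}\ \ge\ 1+\frac{8p}{1-\eta},\tag{1}$$

*and in particular whenever $\ell(\mathcal T)\ge 8/(1-\eta)$. For amplitude damping with decay probability $0<\gamma<1$, it suffices that*

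$$(1-\gamma)^{\ell(\mathcal T)}\le \tfrac12.\tag{2}$$

Equation (1) is especially restrictive for biased noise. Suppose dephasing of probability $p$ is accompanied by much rarer bit flips of probability $q$. Then the tolerable stretch is only $O(p^{-1}\ln(p/q))$.

### B. A resistance for quantum channels

Let $\mathcal A$ be a channel from $A$ to $B$. For a Hermitian operator $G$ on $B$, and possibly on other systems, let

$$\Gamma_{\mathcal A}(G)=\mathcal A^*(G^2)-(\mathcal A^*G)^2\ \ge0$$

be the variance added by the channel. Define $\theta(\mathcal A)$ as the largest $\theta\in[0,1]$ such that

$$\theta\; i[\mathcal A^*G,\mathcal A^*G']\ \le\ \Gamma_{\mathcal A}(G)+\Gamma_{\mathcal A}(G')\tag{3}$$

for all auxiliary systems $C,D$, all Hermitian $G$ on $BC$, and all Hermitian $G'$ on $BD$.

Replacing $G$ by $-G$ and taking convex combinations shows that Eq. (3) holds for every coefficient in $[-\theta(\mathcal A),\theta(\mathcal A)]$. The identity on a qubit has $\theta=0$. A channel that discards its input has $\theta=1$.

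**Lemma 1 (processing and parallel use).** *Composing $\mathcal A$ with a channel on either side does not decrease $\theta$. Moreover, $\theta(\mathcal A_1\otimes\mathcal A_2)\ge\theta(\mathcal A_1)\,\theta(\mathcal A_2)$.*

**Lemma 2 (series law).** *Let $\mathcal A$ have a qubit input, and let $\mathcal N$ be a qubit channel with $\eta<1$. Then $\theta(\mathcal A\circ\mathcal N)\ge\min\{1,f(\theta(\mathcal A))\}$, where*

$$f(\theta)=(1+p)\,\theta+\frac{1-\eta}{8}.$$

*For amplitude damping one may instead take $f(\theta)=(\theta+\gamma)/(1-\gamma)$.*

**Lemma 3 (many layers).** *Suppose a channel with a qubit input is a composition of $3n$ channels, each with $\theta=1$. Then its Choi state is within trace distance $5/\sqrt n$ of a separable state, whatever the intermediate and output dimensions.*

### C. Proof of Proposition 1

Fix the encoders. Let $\mathcal A_{v,T}$ be the channel from the qubit received by $v$ to its descendants at level $T$, and put $\mathcal B_{v,T}=\mathcal A_{v,T}\circ\mathcal N$. For $T>|v|$,

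$$\mathcal A_{v,T}=\Big(\bigotimes_{w\text{ child of }v}\mathcal B_{w,T}\Big)\circ\mathcal V_v.\tag{4}$$

By Lemma 1, $\theta(\mathcal B_{w,T})$ is nondecreasing in $T$. Call a non-root vertex $w$ *live* if $\theta(\mathcal B_{w,T})<1$ for every $T$.

Suppose that a live vertex exists. By Eq. (4) and Lemma 1, every live vertex has a live child. Consider live vertices $w_1,\dots,w_k$ such that $w_{j+1}$ is the only live child of $w_j$ for each $j<k$. For large $T$, all other children of these $w_j$ contribute factors with $\theta=1$. Hence

$$\theta(\mathcal A_{w_j,T})\ge\theta(\mathcal B_{w_{j+1},T})\qquad(j<k).$$

Applying Lemma 2 $k$ times gives $\theta(\mathcal B_{w_1,T})\ge\min\{1,f^{k}(0)\}$, where $f^k$ is the $k$th iterate. Since $w_1$ is live, $f^k(0)<1$.

Let $L$ be the largest integer with $f^L(0)<1$. Starting at any live $w_1$ and following live children, we therefore reach some $w_k$ with $k\le L$ that has at least two live children. The live vertices with at least two live children thus form an $L$-skeleton, so $\ell(\mathcal T)\le L$. For the two choices of $f$,

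$$f^L(0)=\frac{1-\eta}{8p}\big[(1+p)^L-1\big]\qquad\text{and}\qquad f^L(0)=(1-\gamma)^{-L}-1 .$$

So $\ell(\mathcal T)\le L$ contradicts Eq. (1) and Eq. (2), respectively.

Hence no vertex is live. For each $t$, the channel $\bigotimes_{|v|=t}\mathcal A_{v,T}$ from level $t$ to level $T$ then has $\theta=1$ once $T$ is large. Consequently, for every $n$, some $\mathcal E_T$ is a composition of $3n$ channels with $\theta=1$. Lemma 3 gives $d_T\to0$. ∎

### D. Proof of Lemma 1

For composable channels,

$$\Gamma_{\mathcal A\circ\Lambda}(G)=\Lambda^*\big(\Gamma_{\mathcal A}(G)\big)+\Gamma_\Lambda(\mathcal A^*G).\tag{5}$$

Dropping the first term gives $\theta(\mathcal A\circ\Lambda)\ge\theta(\Lambda)$.

Next, let $W$ be a Stinespring isometry of $\Lambda$, and put

$$g=\mathcal A^*G,\quad g'=\mathcal A^*G',\quad u=(I-WW^\dagger)gW,\quad v=(I-WW^\dagger)g'W.\tag{6}$$

Then $\Gamma_\Lambda(g)=u^\dagger u$, $\Gamma_\Lambda(g')=v^\dagger v$, and

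$$[\Lambda^*g,\Lambda^*g']=\Lambda^*[g,g']-(u^\dagger v-v^\dagger u).$$

For any Hermitian $M$ with $\|M\|\le1$, expanding $(u-iMv)^\dagger(u-iMv)\ge0$ gives

$$i(u^\dagger Mv-v^\dagger Mu)\le u^\dagger u+v^\dagger v.\tag{7}$$

Taking $M=-\theta(\mathcal A)I$ and using Eqs. (3) and (5), we obtain $\theta(\mathcal A\circ\Lambda)\ge\theta(\mathcal A)$. This proves the first assertion. It also shows that $\theta(\mathcal A)$ is unchanged when the output space is shrunk to the support of $\mathcal A(I)$.

For tensor products we use a dual description. Let $V:A\to BE$ be a Stinespring isometry of $\mathcal A$, with $P=VV^\dagger$ and $P^\perp=I-P$. For a unit vector $\psi$ on $ACD$, put $\Psi=V\psi$. Then

$$PG\Psi=Vg\psi,\qquad \|P^\perp G\Psi\|^2=\langle\psi|\Gamma_{\mathcal A}(G)|\psi\rangle .$$

Call a Hermitian operator $\tilde G$ on $EC$ a *$\theta$-copy* of $G$ at $\Psi$ if

$$P\tilde G\Psi=PG\Psi,\qquad \theta\,\|P^\perp\tilde G\Psi\|\le\|P^\perp G\Psi\| .$$

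**Lemma 4.** *Let $0<\theta\le1$, and let $G$ be Hermitian on $BC$.*

*(a) If $G$ has a $\theta$-copy at $\Psi$, then Eq. (3) holds in expectation in $\psi$, for every $G'$.*

*(b) If $\theta(\mathcal A)\ge\theta$ and the marginal of $\Psi$ on $EC$ is invertible, then $G$ has a $\theta$-copy at $\Psi$.*

*Proof.* Write $\xi=P^\perp G\Psi$ and $\xi'=P^\perp G'\Psi$. Note that $\langle\psi|i[g,g']|\psi\rangle=-2\operatorname{Im}\langle g\psi,g'\psi\rangle$.

(a) Put $\tilde\xi=P^\perp\tilde G\Psi$. Since $\tilde G$ and $G'$ commute,

$$0=\operatorname{Im}\langle\tilde G\Psi,G'\Psi\rangle=\operatorname{Im}\langle g\psi,g'\psi\rangle+\operatorname{Im}\langle\tilde\xi,\xi'\rangle.$$

The expectation of the left side of Eq. (3) is therefore at most $2\theta\|\tilde\xi\|\|\xi'\|\le\|\xi\|^2+\|\xi'\|^2$.

(b) Rescaling $G$ by real numbers in Eq. (3) gives

$$\theta\,|\operatorname{Im}\langle g\psi,g'\psi\rangle|\le\|\xi\|\,\|\xi'\|.$$

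As $G'$ varies, $\xi'\mapsto-\operatorname{Im}\langle g\psi,g'\psi\rangle$ is thus a well-defined real-linear functional of norm at most $\|\xi\|/\theta$. Represent it as $\operatorname{Im}\langle\tilde\xi,\xi'\rangle$, with $\tilde\xi$ in the range of $P^\perp$ and $\|\tilde\xi\|\le\|\xi\|/\theta$. Then $\chi=Vg\psi+\tilde\xi$ satisfies $\operatorname{Im}\langle\chi,G'\Psi\rangle=0$ for every Hermitian $G'$ on $BD$.

View $\chi$ and $\Psi$ as matrices, with rows indexed by $EC$ and columns by $BD$. The last condition says that $\chi^\dagger\Psi=\Psi^\dagger\chi$. By assumption, $\Psi$ has a right inverse $\Psi^+$. The operator $\tilde G=(\Psi^+)^\dagger\chi^\dagger$ satisfies $\tilde G\Psi=\chi$, and hence $\tilde G=\chi\Psi^+=\tilde G^\dagger$. It is the required copy. ∎

Now let $\theta_j=\theta(\mathcal A_j)>0$. Take minimal output spaces $B_j$ and minimal dilations $V_j$, with range projections $P_j$. Then the channels and their complements map invertible states to invertible states. By enlarging $D$ and using continuity, it suffices to verify Eq. (3) in vectors $\psi$ whose marginal on $A_1A_2C$ is invertible. Put $\Psi=(V_1\otimes V_2)\psi$.

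Given $G$ on $B_1B_2C$, apply Lemma 4(b) to $\mathcal A_2$, with auxiliary systems $B_1C$ and $E_1D$. This gives a $\theta_2$-copy $G_1$ on $B_1E_2C$. Then apply it to $\mathcal A_1$ and $G_1$, with auxiliary systems $E_2C$ and $B_2D$. This gives a $\theta_1$-copy $G_2$ on $E_1E_2C$.

The step that uses $\mathcal A_j$ leaves the $P_j$ component of the vector unchanged, and multiplies the norm of the $P_j^\perp$ component by at most $1/\theta_j$. So it preserves the $P_1P_2$ component, and multiplies the norm of the remainder by at most $1/\theta_j$. Hence $G_2$ is a $\theta_1\theta_2$-copy of $G$ for $\mathcal A_1\otimes\mathcal A_2$, and Lemma 4(a) completes the proof. ∎

### E. Proof of Lemma 2

Let $W:\mathbb C^2\to\mathbb C^2\otimes E$ be a Stinespring isometry of $\mathcal N$. In this subsection, $P=WW^\dagger$, and $\operatorname{Tr}_1$ is the trace over the output qubit. Put

$$s=\operatorname{Tr}_1P-I .$$

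The operator $\operatorname{Tr}_1P$ has the same nonzero eigenvalues as twice the Choi state. Therefore

$$-I\le s\le(1-2p)I,\qquad \operatorname{Tr}_1P^\perp=I-s.\tag{8}$$

Define $g,g',u,v$ by Eq. (6), and put $Y=[g,g']$.

**An identity for qubits.** For Pauli matrices $\sigma_\mu,\sigma_\nu$ with $\mu,\nu\in\{1,2,3\}$, and any $2\times2$ matrix $Q$,

$$\sigma_\mu Q\sigma_\nu-\sigma_\nu Q\sigma_\mu=(\operatorname{Tr}Q)\,[\sigma_\mu,\sigma_\nu]-\tfrac12\big\{Q,[\sigma_\mu,\sigma_\nu]\big\}.\tag{9}$$

This is checked directly on $Q=I,\sigma_1,\sigma_2,\sigma_3$.

Adding an operator on $C$ to $g$, or an operator on $D$ to $g'$, changes none of $u$, $v$, $Y$ and $[\mathcal N^*g,\mathcal N^*g']$. In computing these, we may thus take $g=\sum_{\mu=1}^3\sigma_\mu\otimes c_\mu$ and $g'=\sum_{\nu=1}^3\sigma_\nu\otimes d_\nu$. Each $c_\mu$ commutes with each $d_\nu$. So Eq. (9) gives, for every $Q$ on $\mathbb C^2\otimes E$,

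$$gQg'-g'Qg=Y\otimes\operatorname{Tr}_1Q-\tfrac12\{Q,Y\}.$$

Apply $W^\dagger(\cdot)W$, first with $Q=P$, and then with any Hermitian $Q=M$ supported on the range of $P^\perp$. This yields

$$[\mathcal N^*g,\mathcal N^*g']=W^\dagger(Y\otimes s)W,\qquad u^\dagger Mv-v^\dagger Mu=W^\dagger(Y\otimes\operatorname{Tr}_1M)W.\tag{10}$$

**A criterion.** Write $\theta=\theta(\mathcal A)$. Suppose that, for some $\theta'\ge0$,

$$\theta's=s'+\operatorname{Tr}_1M,\qquad\|s'\|\le\theta,\qquad\|M\|\le1,\tag{11}$$

with $s'$ Hermitian and $M$ as above. By Eq. (10),

$$\theta'\,i[\mathcal N^*g,\mathcal N^*g']=W^\dagger(iY\otimes s')W+i(u^\dagger Mv-v^\dagger Mu).$$

Applying Eq. (3) on each eigenspace of $s'$ bounds the first term by $\mathcal N^*(\Gamma_{\mathcal A}(G)+\Gamma_{\mathcal A}(G'))$. Equation (7) bounds the second by $\Gamma_{\mathcal N}(g)+\Gamma_{\mathcal N}(g')$. By Eq. (5), it follows that $\theta(\mathcal A\circ\mathcal N)\ge\min\{1,\theta'\}$.

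It remains to solve Eq. (11). This is where $\eta<1$ is used.

**Lemma 5.** *There is a Hermitian $M_0$, supported on the range of $P^\perp$, with $\operatorname{Tr}_1M_0=s$ and $\|M_0\|\le4/(1-\eta)$.*

*Proof.* Let $t$ be Hermitian on $E$, and let $\varepsilon$ be the compression of $I\otimes t$ to the range of $P^\perp$. This range has dimension at least 2, since $\mathcal N$ is not unitary. Let $t_\pm$ and $\varepsilon_\pm$ be the largest and smallest eigenvalues of $t$ and $\varepsilon$. We first show that

$$\varepsilon_+-\varepsilon_-\ \ge\ \tfrac12(1-\eta)(t_+-t_-).\tag{12}$$

We may assume $t_+>t_-$. Take corresponding unit eigenvectors $e_\pm$, and put $K_\pm=(I\otimes\langle e_\pm|)W$. Let $k_\pm$ be the smallest eigenvalue of $K_\pm^\dagger K_\pm$. With $\Pi=I\otimes|e_+\rangle\langle e_+|$, we have

$$I\otimes t\ge t_-I+(t_+-t_-)\Pi,\qquad \|P^\perp\Pi P^\perp\|=\|\Pi P^\perp\Pi\|=1-k_+.$$

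Hence $\varepsilon_+\ge t_+-(t_+-t_-)k_+$. In the same way, $\varepsilon_-\le t_-+(t_+-t_-)k_-$. Thus

$$\varepsilon_+-\varepsilon_-\ge(t_+-t_-)(1-k_+-k_-).$$

Write $K_\pm=U_\pm|K_\pm|$ with $U_\pm$ unitary, and let $\psi_0,\psi_1$ be an orthonormal eigenbasis of $U_+^\dagger U_-$. Then $|\langle U_+\psi_j,K_\pm\psi_j\rangle|^2\ge k_\pm$. So measuring $\mathcal N(|\psi_j\rangle\langle\psi_j|)$ in the basis $U_+\psi_0,U_+\psi_1$ returns $j$ with probability at least $k_++k_-$. It follows that $\eta\ge2(k_++k_-)-1$, which proves Eq. (12).

Next,

$$\operatorname{Tr}(st)=\tfrac12\operatorname{Tr}[P(I\otimes t)]-\tfrac12\operatorname{Tr}\varepsilon .$$

The projection $P$ has rank 2. Also $\|t\|\le\|\varepsilon\|+t_+-t_-$ and $\varepsilon_+-\varepsilon_-\le\|\varepsilon\|_1$. With Eq. (12), these facts give

$$|\operatorname{Tr}(st)|\le\|t\|+\tfrac12\|\varepsilon\|_1\le\Big(\frac32+\frac2{1-\eta}\Big)\|\varepsilon\|_1\le\frac{4\,\|\varepsilon\|_1}{1-\eta}.$$

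So $\varepsilon\mapsto\operatorname{Tr}(st)$ is a well-defined functional of norm at most $4/(1-\eta)$ with respect to the trace norm. By the Hahn–Banach theorem, it equals $\operatorname{Tr}(M_0\varepsilon)$ for a Hermitian $M_0$ of operator norm at most $4/(1-\eta)$. Since $t$ is arbitrary, $\operatorname{Tr}_1M_0=s$. ∎

**General noise.** Put $\kappa=(1-\eta)/8$ and $\beta=p\theta/2$, and choose

$$M=\kappa M_0-\beta P^\perp,\qquad s'=(\theta+\beta)s+\beta I .$$

Then $\|M\|\le1$. By Eq. (8), the spectrum of $s'$ lies in $[-\theta,\ \theta+2\beta-2p(\theta+\beta)]\subseteq[-\theta,\theta]$. Moreover, $s'+\operatorname{Tr}_1M=(\theta+2\beta+\kappa)s$. Thus Eq. (11) holds with $\theta'=(1+p)\theta+\kappa$.

**Amplitude damping.** Here $W|0\rangle=|00\rangle$ and $W|1\rangle=\sqrt{1-\gamma}\,|10\rangle+\sqrt\gamma\,|01\rangle$, so $s=(1-\gamma)Z$. Put

$$|w\rangle=\sqrt\gamma\,|10\rangle-\sqrt{1-\gamma}\,|01\rangle,\qquad M=|w\rangle\langle w|-|11\rangle\langle11|,\qquad s'=\theta Z.$$

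Then $\operatorname{Tr}_1M=\gamma Z$, and Eq. (11) holds with $\theta'=(\theta+\gamma)/(1-\gamma)$. ∎

### F. Proof of Lemma 3

The idea is to find three consecutive layers that add little variance to an entanglement witness. Their environments then hold commuting copies of its three components.

Let the layers be $\Lambda_j:B_{j-1}\to B_j$, with $B_0$ maximally entangled with a reference qubit $R$. By Lemma 1, we may shrink each $B_j$ to the support of its state. Take minimal dilations $V_j:B_{j-1}\to B_jE_j$, and let $\Psi_j$ be the pure state on $RB_jE_1\cdots E_j$. Its marginal on $E_j$ is invertible.

Let $d$ be the distance of the final Choi state from the separable states. By the minimax theorem, there is $0\le Q\le I$ whose expectation in that state is at least $h+d$, where $h\in[0,1]$ is its largest separable expectation. Write

$$H=hI-Q=G_0+\sum_{\mu=1}^3\sigma_\mu\otimes G_\mu,$$

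with $\sigma_\mu$ acting on $R$. Then $\langle H\rangle\le-d$, and $G_0-\mathbf n\cdot\mathbf G\ge0$ for every unit vector $\mathbf n\in\mathbb R^3$. Also, $\sum_{\mu=0}^3 G_\mu^2=\frac12\operatorname{Tr}_RH^2\le I$.

Let $G_\mu(j)$ and $H(j)$ be the Heisenberg pullbacks to stage $j$. They retain the first two of these properties. The numbers

$$a_{\mu j}^2=\langle\Gamma_{\Lambda_j}(G_\mu(j))\rangle=\langle G_\mu(j)^2\rangle-\langle G_\mu(j-1)^2\rangle$$

sum to at most 1 over $\mu\in\{1,2,3\}$ and $j\le3n$. Hence there is an $m$ such that $\delta_\mu^2=\sum_{j=m-2}^m a_{\mu j}^2$ satisfies $\sum_\mu\delta_\mu^2\le1/n$.

For $\mu=1,2,3$, put $j=m-3+\mu$. Lemma 4(b), with $C$ trivial, gives a 1-copy $\tilde G_\mu$ of $G_\mu(j)$ on $E_j$. Both $\tilde G_\mu\Psi_m$ and $G_\mu(m)\Psi_m$ lie within distance $\delta_\mu$ of

$$V_m\cdots V_j\,G_\mu(j-1)\Psi_{j-1}.$$

For the first vector, this follows from the definition of a copy. For the second, the displayed vector is its orthogonal projection onto the range of $V_m\cdots V_j$, so the squared distance is $\sum_{i=j}^m a_{\mu i}^2$. Therefore $\|(G_\mu(m)-\tilde G_\mu)\Psi_m\|\le2\delta_\mu$.

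The three copies act on different systems, so they commute. Define $\hat{\mathbf n}=\tilde{\mathbf G}/|\tilde{\mathbf G}|$ on their joint eigenspaces, using a fixed unit vector where $\tilde{\mathbf G}=0$. Then

$$H(m)=\big[G_0(m)-\hat{\mathbf n}\cdot\mathbf G(m)\big]+\big[\boldsymbol\sigma\cdot\tilde{\mathbf G}+|\tilde{\mathbf G}|\big]+(\boldsymbol\sigma+\hat{\mathbf n})\cdot\big(\mathbf G(m)-\tilde{\mathbf G}\big).$$

Both square brackets are positive semidefinite on each joint eigenspace. Since $\sum_\mu(\sigma_\mu+\hat n_\mu)^2\le6I$, the Cauchy–Schwarz inequality bounds the modulus of the expectation of the last term by $2\sqrt{6/n}$. Thus $d\le2\sqrt{6/n}<5/\sqrt n$. ∎

## IV. Transmission on trees of bounded stretch

### A. Sufficiency and sharpness

**Proposition 2.** *There is an absolute constant $c>0$ with the following property. Suppose $\mathcal T$ has an $L$-skeleton containing a vertex of depth $m$. Then $\mathcal T$ transmits entanglement under every qubit channel with $p\max\{L,m\}\le c$.*

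Together with Proposition 1, this gives the bounds quoted in the introduction and the following classification.

**Corollary.** *If $\ell(\mathcal T)<\infty$, then $\mathcal T$ transmits entanglement under every qubit channel sufficiently close to the identity. If $\ell(\mathcal T)=\infty$, then $\mathcal T$ breaks entanglement under every qubit channel with $\eta<1$.*

Let $\mathcal T_{b,L}$ be the full $b$-ary tree, $b\ge2$, with each edge replaced by a path of $L$ edges. Its stretch is $L$.

**Proposition 3.** *The tree $\mathcal T_{b,L}$ transmits entanglement for all sufficiently large $b$ in each of the following cases:*

*(i) $\mathcal N$ is amplitude damping and $(1-\gamma)^L>1/2$.*

*(ii) $\mathcal N$ is any qubit channel with $\eta<1$ and $p\le1/100$, and*

$$L\le\frac1{100p}\ln\Big(1+\frac{8p}{1-\eta}\Big).$$

Thus Eq. (2) is exact. Likewise, for $\eta<1$ and $p\le1/100$, the largest stretch of any tree that transmits entanglement is $p^{-1}\ln\big(1+8p/(1-\eta)\big)$, up to a universal factor.

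### B. Proofs of Propositions 2 and 3

We use two observations.

First, we may replace the channel on any edge by a mixture of channels $\mathcal U\circ\mathcal N\circ\mathcal U'$ with $\mathcal U,\mathcal U'$ unitary. To see this, draw the unitaries independently for all edges and absorb them into the adjacent encoders. If the averaged network has $F_T\ge F$ for all $T$, then the random network has $\mathbb E F_T\ge F$ for all $T$. By bounded convergence, some realization has $\lim F_T\ge F$.

Second, $\mathcal N$ has a Kraus operator $K$ with $\operatorname{Tr}K^\dagger K=2(1-p)$, and $\operatorname{Tr}|K|\ge\operatorname{Tr}K^\dagger K$. After the unitary in the polar decomposition of $K$ is undone, the entanglement fidelity of $\mathcal N$ is therefore at least $(1-p)^2\ge1-2p$.

*Proof of Proposition 2.* We use the error analysis of the Bell tree in [4]. For independent $X$ and $Z$ errors of probability $q<1/408$, it provides a decoder whose logical $X$ and $Z$ error probabilities are at most $53q$ and $25.5q$ at every even depth. Take $q=1/500$, so that the total logical error is below $0.16$. Put $c=q^2$.

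By the two observations and Clifford twirling, we may take every edge to be depolarizing with error probability at most $2p$. A path of at most $L$ edges is then depolarizing with Bloch factor $x\ge1-3pL\ge1-4q^2$. With $\lambda=1-2q$, this says $x\ge2\lambda-\lambda^2$. Hence $(\lambda/x,\lambda^2/x,\lambda/x)$ are the Bloch eigenvalues of a Pauli channel. Appending that channel turns the path into independent $X$ and $Z$ errors of probability $q$.

Forward the input to the skeleton vertex at depth $m$, and run the Bell tree on the stretched binary tree below it. Send $|0\rangle$ along all unused edges. A decoder at level $T$ can simulate the network down to an even depth of the Bell tree, and then decode. Hence $F_T\ge1-0.16-2pm>0.8$ for all $T$. ∎

*Proof of Proposition 3.* We first show that the full $b$-ary tree transmits entanglement for large $b$ if its edge channel $\mathcal M$ has positive coherent information at some input.

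By continuity, there is $0<\delta<1/4$ such that $\Lambda\circ\mathcal M$ has positive coherent information for every qubit channel $\Lambda$ with $\|\Lambda-\mathrm{id}\|_\diamond\le\delta$. For each such $\Lambda$, the quantum coding theorem [15] gives an integer $b$, an encoder $\mathcal V$ and a decoder $\mathcal R$ with

$$\big\|\mathcal R\circ(\Lambda\circ\mathcal M)^{\otimes b}\circ\mathcal V-\mathrm{id}\big\|_\diamond<\delta .$$

The same code works near $\Lambda$, and it can be padded to any larger $b$. By compactness, every sufficiently large $b$ serves all such $\Lambda$.

Start from $\Lambda=\mathrm{id}$ at level $T$ and work up to the root. This gives encoders with $F_T\ge1-\delta$. Along a subsequence $T\to\infty$, these encoders converge at every vertex. Each $F_t$ is continuous in the encoders and nonincreasing in $t$, so the limiting encoders have $F_t\ge1-\delta$ for all $t$.

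It remains to check that a path of $L$ edges can be given positive coherent information. Let $h_2$ be the binary entropy.

(i) The path is amplitude damping with survival probability $x=(1-\gamma)^L>1/2$. Its coherent information at $I/2$ is $h_2(x/2)-h_2((1-x)/2)>0$.

(ii) Unitaries and Pauli twirling turn $\mathcal N$ into a Pauli channel whose Bloch eigenvalues $\eta\ge\lambda_2\ge|\lambda_3|$ are the signed singular values of its Bloch matrix. The second observation gives $\eta+\lambda_2+|\lambda_3|\ge3-8p$. Hence $1-\eta\le8p/3$ and $\lambda_2\ge1-4p\ge e^{-8p}$.

A Pauli error is determined by whether it commutes with $\sigma_1$ and with $\sigma_2$. So the coherent information of the path at $I/2$ is at least

$$1-h_2\Big(\frac{1-\lambda_2^L}2\Big)-h_2\Big(\frac{1-\eta^L}2\Big)\ \ge\ \tfrac12e^{-16pL}-\sqrt{2L(1-\eta)}.$$

Here we used $1-h_2(\frac{1-x}2)\ge x^2/2$ and $h_2(x)\le2\sqrt x$. The right side is positive if $8L(1-\eta)e^{32pL}<1$.

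Put $z=1+8p/(1-\eta)$. The hypothesis gives $e^{32pL}\le\sqrt z$ and $8pL\le0.08\ln z\le0.08\sqrt z$. Therefore

$$8L(1-\eta)e^{32pL}\le0.08\,z\,\frac{1-\eta}p\le0.08\Big(\frac83+8\Big)<1 .\qquad∎$$

## V. Dephasing: The return of the branching number

### A. An exact criterion

It remains to consider $\eta=1$. Unitaries can be absorbed into the encoders, so take $\mathcal N(\rho)=(1-q)\rho+qZ\rho Z$, and put $\lambda=1-2q\in[0,1]$. Every tree breaks entanglement if $\lambda=0$ and transmits it if $\lambda=1$.

**Proposition 4.** *Let $0<\lambda<1$. Give every edge entering level $t$ the resistance $\lambda^{-2t}$, and let $R_{\rm eff}$ be the effective resistance from the root to infinity. Under dephasing, $\mathcal T$ transmits entanglement if $R_{\rm eff}<\infty$, and breaks entanglement if $R_{\rm eff}=\infty$.*

By [2], $R_{\rm eff}$ is finite if $\lambda^2\operatorname{br}(\mathcal T)>1$ and infinite if $\lambda^2\operatorname{br}(\mathcal T)<1$. The criterion is the classical one [1, 3], and the transmission half follows from the classical argument. What is new is that no quantum encoders can do better, on any tree.

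### B. Proof of Proposition 4

**Transmission.** Deleting the finite branches does not change $R_{\rm eff}$, so we ignore them. At a vertex with $k$ children, use $|\pm\rangle\mapsto|\pm\rangle^{\otimes k}$. Let $\zeta_v=\pm1$ be the parity of the $Z$ errors between the root and $v$. At level $T$, the states $|\pm\rangle$ have become the $X$-basis strings $\pm\zeta$.

The decoder measures the unordered pair $\{\zeta,-\zeta\}$. It maps the likelier error string to $|+\rangle$ and the other to $|-\rangle$. Thus $F_T\ge(1+\Delta_T)/2$, where $\Delta_T$ is the total variation distance between the laws of $\zeta$ and $-\zeta$.

As in [1], take a unit flow $\mu$ to infinity with energy $R_{\rm eff}$, and put $U=\lambda^{-T}\sum_{|v|=T}\mu_v\zeta_v$. Then $\mathbb EU=1$ and

$$\mathbb EU^2=1+(1-\lambda^2)\sum_{1\le|v|\le T}\mu_v^2\lambda^{-2|v|}\le1+R_{\rm eff}.$$

Since $U$ is odd in $\zeta$, the Cauchy–Schwarz inequality gives $\Delta_T\ge1/(1+R_{\rm eff})$.

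**Loss.** We use the entropy $S(\rho)=1-\operatorname{Tr}\rho^{5/2}$. It is concave. It is also subadditive, $S(\rho_{12})\le S(\rho_1)+S(\rho_2)$, as Audenaert proved for every exponent above 1 [16].

For a state with spectrum $(a,1-a)$, write $S=\varphi(x)$, where $x=a(1-a)\in[0,1/4]$. Direct calculation gives

$$\varphi(x)=1-(1-\sqrt x-x)\sqrt{1+2\sqrt x},\qquad\varphi'(x)=\frac52\sqrt{1+\frac{x}{1+2\sqrt x}} .$$

So $\varphi$ is increasing and strictly convex, with $\varphi(x)=\frac52x+\frac58x^2+o(x^2)$. This convexity, familiar from monogamy inequalities [17], is the reason for choosing an exponent between 2 and 3.

It follows that $\lambda^2/\varphi(\lambda^2x)-1/\varphi(x)$ is positive on $(0,1/4]$ and tends to $(1-\lambda^2)/10$ as $x\to0$. It therefore has a lower bound $r>0$ depending only on $\lambda$. Equivalently,

$$\varphi(\lambda^2x)\le\Omega(\varphi(x)),\qquad\Omega(y)=\frac{\lambda^2y}{1+ry}.\tag{13}$$

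For a channel $\mathcal A$ with qubit input $\rho$, define

$$y(\mathcal A,\rho)=\inf_{\{K\}}\sum_K w_K\,S\big(K\rho K^\dagger/w_K\big),\qquad w_K=\operatorname{Tr}K\rho K^\dagger .$$

The infimum is over Kraus representations, and terms of weight zero are omitted. We claim that

$$y\Big(\big(\textstyle\bigotimes_j\mathcal A_j\big)\circ\mathcal V,\rho\Big)\le\sum_jy(\mathcal A_j,\rho_j),\qquad y(\mathcal A\circ\mathcal N,\rho)\le\Omega\big(y(\mathcal A,\mathcal N(\rho))\big),\tag{14}$$

where the $\rho_j$ are the single-qubit marginals of $\mathcal V(\rho)$.

For the first inequality, use products of Kraus operators, and apply subadditivity to each conditional output. In the $j$th term, average over all Kraus labels other than that of $\mathcal A_j$, and use concavity.

For the second, we equalize determinants as in Wootters's construction [18]. Put

$$J_\alpha=\sqrt{1-q}\,\cos\alpha\;I+\sqrt q\,\sin\alpha\;Z .$$

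For every $\alpha$, the pair $J_\alpha,J_{\alpha+\pi/2}$ is a Kraus representation of $\mathcal N$, and its determinants sum to $\lambda$.

Fix a Kraus operator $K$ of $\mathcal A$, with $w=\operatorname{Tr}K\mathcal N(\rho)K^\dagger>0$. Its normalized output has parameter $x=\det\mathcal N(\rho)\det(K^\dagger K)/w^2$. Let $w_\alpha=\operatorname{Tr}KJ_\alpha\rho J_\alpha K^\dagger$, so that $w_\alpha+w_{\alpha+\pi/2}=w$. The continuous function $\det J_\alpha-\lambda w_\alpha/w$ reverses sign under $\alpha\mapsto\alpha+\pi/2$. So it vanishes at some pair $\alpha,\alpha+\pi/2$.

Replace $K$ by $KJ_\alpha$ and $KJ_{\alpha+\pi/2}$. On input $\rho$, each resulting normalized output has parameter

$$\lambda^2\det\rho\,\det(K^\dagger K)/w^2\le\lambda^2x,$$

because dephasing does not decrease $\det\rho$. Doing this for every $K$ gives a Kraus representation of $\mathcal A\circ\mathcal N$. Equation (13) and the concavity of $\Omega$ now prove the second inequality in Eq. (14).

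Finally, fix the encoders and $T$. Let $\rho_v$ be the state received by $v$ when the root receives $I/2$, and put $y_v=y(\mathcal A_{v,T},\rho_v)$. By Eqs. (4) and (14),

$$r\,y_v\le\sum_{w\text{ child of }v}\frac{\lambda^2\,ry_w}{1+ry_w}.$$

Let $C_v$ be the effective conductance from $v$ to level $T$, with depths measured from $v$. The series and parallel laws give the same recursion with equality,

$$C_v=\sum_{w\text{ child of }v}\frac{\lambda^2C_w}{1+C_w},$$

with $C_v=\infty$ at level $T$. By induction, $ry_{\rm root}\le C_{\rm root}$.

Each Kraus representation of $\mathcal E_T$ decomposes $\omega_T$ into pure states. A pure state with Schmidt weights $(a,1-a)$, where $a\le1/2$, is within trace distance $\sqrt a\le\sqrt{\varphi(a(1-a))}$ of a product state. Hence

$$d_T\le\sqrt{y_{\rm root}}\le\sqrt{C_{\rm root}/r}.$$

If $R_{\rm eff}=\infty$, the right side tends to zero as $T\to\infty$. ∎

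## VI. Future Directions

For a given tree and noise with $\eta<1$, we have not found the exact threshold. Our constants have not been optimized, and the exact value should depend on more than the stretch.

The series law rests on Eq. (9), which is special to qubits, whereas Lemma 1 holds in every dimension. It would be interesting to know whether qudit noise can lead to a geometric criterion that is neither bounded stretch nor finite resistance. One can also ask what replaces the stretch on directed acyclic graphs, where branches may merge again.
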